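\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A universal bound for the Burgers-alpha model]{A sharp universal bound for the Burgers-alpha model and null controllability in uniform time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the viscous Burgers-$\alpha$ system on $(0,L)$ with homogeneous Dirichlet conditions, and ask how large an uncontrolled solution can be at time $t$ when no bound is imposed on its initial datum. Up to absolute constants, the answer in the uniform norm is $L/t+\alpha^2/t^{3/2}$ for $t\le L^2$, and $(1/L+\alpha^2/L^3)e^{-\pi^2t/L^2}$ afterwards. It follows that a control acting on a subinterval can drive every datum in $H^1_0$ to zero at any time $T\ge T_*$, where $T_*$ depends neither on the datum nor on $\alpha>0$. For these times, the worst-case $L^\infty$ cost is of exact order $(1+\alpha^2)e^{-\pi^2T/L^2}$.
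\end{abstract}

\maketitle

\section{Introduction and main results}

Fix $0<a<b<L$. For $\alpha>0$, the controlled Burgers-$\alpha$ system reads
\begin{equation}\label{CP}
\left\{
\begin{array}{lll}
y_t-y_{xx}+zy_x=v1_{(a,b)} &\text{in}&(0,L)\times(0,T),\\
z-\alpha^2z_{xx}=y &\text{in}&(0,L)\times(0,T),\\
y=z=0 &\text{on}&\{0,L\}\times(0,T),\\
y(\cdot,0)=y_0 &\text{in}&(0,L).
\end{array}
\right.
\end{equation}
The state $y$ is transported by the filtered velocity $z$, and $\alpha=0$ gives the viscous Burgers equation. The model belongs to the family of Holm and Staley \cite{HS}; its inviscid version is studied in \cite{BF,NM}. By \cite[Proposition~1]{AFS}, for $y_0\in H_0^1(0,L)$ and bounded $v$ there is a unique solution with $y\in L^2(0,T;H^2)\cap C^0([0,T];H^1_0)$, and
\begin{equation}\label{maxp}
\|z\|_\infty\le\|y\|_\infty\le\|y_0\|_\infty+T\|v\|_\infty .
\end{equation}

Throughout, $\|\cdot\|_r$ is the $L^r$ norm and $\osc f=\sup f-\inf f$. The letters $c$ and $C$ denote positive constants, which are absolute unless a dependence is indicated.

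The uncontrolled Burgers equation forgets the size of its initial datum. Indeed, comparison with the solutions $x/t$ and $(x-L)/t$ gives
\begin{equation}\label{burgers}
\|y(\cdot,t)\|_\infty\le L/t\qquad(\alpha=0,\ v=0)
\end{equation}
for every $y_0$. We ask whether this property survives filtering. In other words, we want to determine
\[
\mathcal M_\alpha(t):=\sup\big\{\|y(\cdot,t)\|_\infty:\ y_0\in H^1_0(0,L),\ v=0\big\}.
\]
The corresponding quantity in control theory is the worst-case cost
\[
\mathcal K_\alpha(T):=\sup_{y_0\in H^1_0(0,L)}\ \inf\big\{\|v\|_\infty:\ y(\cdot,T)=0\big\}\in[0,+\infty].
\]

For the Burgers equation, global null controllability fails in small time \cite{FG,GI}, while Coron \cite{Coron} obtained it in a time independent of the datum. For \eqref{CP}, Araruna, Fern\'andez-Cara and Souza \cite{AFS} proved local null controllability, uniformly in $\alpha$. They also treated arbitrary data when $\alpha$ exceeds a threshold depending on $y_0$ and $T$, and obtained decay and large time null controllability when $\|y_0\|_\infty<\pi/L$. For larger data, the last two properties were left open; see \cite[Remark~2]{AFS} and \cite[Section~5.4]{AFS2}. Global results uniform in $\alpha$ appear in \cite{ArFS}. They use two boundary controls and a force acting on the whole interval, with bounds that depend on the datum.

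The decay of an individual solution can be deduced from \eqref{maxp} and a barrier, see \eqref{barrier} below. However, the resulting time is exponentially large in $\|y_0\|_\infty$, so this gives no information on $\mathcal M_\alpha$ or $\mathcal K_\alpha$. Our main results are as follows.

\begin{thm}\label{T1}
There are absolute constants $c,C>0$ such that, for all $\alpha,L,t>0$,
\[
c\Big(\frac L{\bar t}+\frac{\alpha^2}{\bar t^{\,3/2}}\Big)e^{-\pi^2t/L^2}\le\mathcal M_\alpha(t)\le
C\Big(\frac L{\bar t}+\frac{\alpha^2}{\bar t^{\,3/2}}\Big)e^{-\pi^2t/L^2},
\]
where $\bar t=\min(t,L^2)$.
\end{thm}

\begin{thm}\label{T2}
There are $T_*,c,C>0$, depending only on $a$, $b$ and $L$, such that, for all $\alpha>0$ and $T\ge T_*$,
\[
c\,(1+\alpha^2)e^{-\pi^2T/L^2}\le\mathcal K_\alpha(T)\le C\,(1+\alpha^2)e^{-\pi^2T/L^2}.
\]
In particular, \eqref{CP} is globally null-controllable at time $T_*$ for every $\alpha>0$. For $\alpha\le1$, the controls can be bounded independently of $\alpha$ and $y_0$.
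\end{thm}

Thus a universal bound exists, but it differs from the Burgers one. For every $\alpha>0$, estimate \eqref{burgers} fails as $t\to0^+$, even with a larger constant. The new term dominates when $t\ll\alpha^4/L^2$, and it is produced by data oscillating at wavelength $\sqrt t$.

The upper bounds will be deduced from a result on periodic solutions of
\begin{equation}\label{per}
y_t-y_{xx}+zy_x=0,\qquad z=G_\alpha*y,\qquad G_\alpha(x)=\frac1{2\alpha}e^{-|x|/\alpha}.
\end{equation}

\begin{thm}\label{T3}
Let $\alpha>0$ and let $y$ be a smooth solution of \eqref{per} in $\R\times(0,\infty)$, $P$-periodic in $x$. Then, with an absolute constant $C$,
\[
\osc y(\cdot,t)\le C\Big(\frac Pt+\frac{\alpha^2}{t^{3/2}}\Big)\qquad\forall t>0.
\]
\end{thm}

The comparison argument behind \eqref{burgers} is not available for the nonlocal equation. We show instead that values of $y$ close to the minimum travel, on average, with a velocity close to that minimum, and likewise for the maximum. Since characteristics do not cross, both values cannot survive for long on a circle. The difficulty is that $z$ may be far from $y$ at such points. We treat separately the regions of moderate and of strong compression, and in both we rely on a Riccati inequality for $z_x$.

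Some of the tools are classical. Riccati equations for the slope are standard in the study of wave breaking \cite{CE}. Our gradient estimates adapt Bernstein's method and the logarithmic estimates of Hamilton \cite{Ham} and Souplet and Zhang \cite{SZ}. Stochastic characteristics are used in the spirit of Constantin and Iyer \cite{CI}.

Section~\ref{S2} collects the basic identities and gradient estimates. Section~\ref{S3} estimates the velocity near an extreme value. Theorems~\ref{T3} and~\ref{T1} are proved in Section~\ref{S4}, and Theorem~\ref{T2} in Section~\ref{S5}. Section~\ref{S6} contains further remarks.

\section{Preliminaries}\label{S2}

If $(y,z)$ solves \eqref{CP} with $v=0$, its odd $2L$-periodic extension solves \eqref{per}. By parabolic bootstrapping, this extension is smooth for $t>0$, and up to $t=0$ if the extended datum is smooth. Equation \eqref{per} is invariant under $y(x,t)\mapsto-y(-x,t)$ and under the scaling
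\begin{equation}\label{scal}
y\mapsto\ell\,y(\ell x,\ell^2t),\qquad\alpha\mapsto\alpha/\ell,\qquad P\mapsto P/\ell .
\end{equation}

We call a smooth periodic solution of \eqref{per} in $\R\times[0,\infty)$ \emph{normalized} if $m<y<m+\alpha^2$ for some $m\in\R$. By the maximum principle, it suffices to check this at $t=0$. In this section and the next one, $y$ is normalized, all functions of $(x,t)$ to which we apply the maximum principle are periodic, and \emph{no constant depends on $\alpha$, $P$ or $y$}. We set
\[
\LL=\partial_t-\partial_x^2+z\partial_x,\qquad g=z_x,
\]
\[
u=\frac{y-m}{\alpha^2},\qquad V=\frac{z-m}{\alpha^2}=G_\alpha*u,\qquad N=V-\frac g\alpha .
\]
Then $\LL u=0$ and $0<u,V<1$. Since $\alpha|G_\alpha'|\le G_\alpha$, we have
\begin{equation}\label{basic}
g=\alpha^2V_x,\qquad|g|\le\alpha V\le\alpha,\qquad g_x=V-u,\qquad|g_x|\le1 .
\end{equation}
Also $N+\alpha N_x=u$, whence
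\begin{equation}\label{basicN}
0\le N\le\min(1,2V),\qquad|N_x|\le1/\alpha .
\end{equation}

\begin{lemma}\label{Lric}
One has $\LL g\le\frac12g^2$ and $\LL N\ge-\frac12|g|$.
\end{lemma}

\begin{proof}
Let $\Pi=\frac32G_\alpha*g^2$, so that $\Pi-\alpha^2\Pi_{xx}=\frac32g^2$ and $\alpha|\Pi_x|\le\Pi$. The identity
\[
(1-\alpha^2\partial_x^2)(zz_x)=zy_x-\tfrac32\alpha^2(g^2)_x
\]
gives $\LL z=-\alpha^2\Pi_x$. Differentiating, we find $\LL g=-g^2-\alpha^2\Pi_{xx}=\frac12g^2-\Pi$. Consequently,
\[
\LL N=-\Pi_x+\frac\Pi\alpha-\frac{g^2}{2\alpha}\ge-\frac{g^2}{2\alpha}\ge-\frac{|g|}2 .\qedhere
\]
\end{proof}

Neither $z$ nor $g$ is bounded uniformly in $\alpha$. Nevertheless, Lemma~\ref{Lric} allows us to use $g$ itself as a cut-off function.

\begin{lemma}\label{Lgrad}
Let $\lambda\ge1$ and $h=(g+\lambda)_+$. Let $\theta$ be a smooth periodic solution of $\LL\theta=0$ for $t\ge t_0$, with $0\le\theta\le1$. Then, for $t_0\le t\le t_0+1$,
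\begin{equation}\label{grad1}
(t-t_0)^2h^{3/2}|\theta_x|\le C(\lambda).
\end{equation}
If moreover $\theta>0$, then, for the same times,
\begin{equation}\label{grad2}
(t-t_0)^2h\,\big|\partial_x\log\log(e/\theta)\big|\le C(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
We take $t_0=0$ and write $s=th$.

The function $p=\theta_x$ satisfies $\LL p=-gp$. Put $w=t^4h^3$, which is of class $C^2$. Where $w=0$ we have $\LL(wp^2)=0$. Elsewhere,
\[
\LL(wp^2)=p^2(\LL w-2gw)-2wp_x^2-4w_xpp_x\le p^2\Big(\LL w-2gw+\frac{2w_x^2}w\Big).
\]
By Lemma~\ref{Lric}, $|g_x|\le1$ and $g=h-\lambda$, the last bracket is at most
\begin{align*}
4t^3h^3+t^4\big(\tfrac32h^2g^2-2gh^3+12h\big)
&=4t^3h^3+t^4\big(-\tfrac12h^4-\lambda h^3+\tfrac32\lambda^2h^2+12h\big)\\
&\le4s^3-\tfrac12s^4+\tfrac32\lambda^2s^2+12s\le K,
\end{align*}
with $K=K(\lambda)$. Since $\LL(\theta^2)=-2p^2$, the function $wp^2+\frac K2\theta^2$ is a subsolution. It is therefore bounded by $K/2$, and \eqref{grad1} follows.

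Now let $f=\log(e/\theta)\ge1$ and $q=(\log f)_x$. We have $\LL f=-f_x^2$ and $\LL\log f=-(f-1)q^2$. Hence
\[
\LL q=-gq-fq^3-2(f-1)qq_x .
\]
Put $\zeta=t^2h$. At a positive maximum of $|\zeta q|$ in $\R\times[0,1]$, one has $q_x=-q\zeta_x/\zeta$ and $q\LL(\zeta q)\ge0$. This gives
\[
f(\zeta q)^2\le\zeta\LL\zeta-g\zeta^2+2\zeta_x^2+2(f-1)\zeta_x\,\zeta q .
\]
Here $|\zeta_x|\le1$ and
\[
\zeta\LL\zeta-g\zeta^2\le2t^3h^2+\tfrac12t^4h(\lambda^2-h^2)\le t\big(2s^2+\tfrac12\lambda^2s-\tfrac12s^3\big)\le C(\lambda).
\]
Dividing by $f$, we get $(\zeta q)^2\le C(\lambda)+2+2|\zeta q|$, which proves \eqref{grad2}.
\end{proof}

We finally recall the backward stochastic characteristics. Fix $t>0$ and a standard Brownian motion $B$. For $x\in\R$, define $\xi_r=\xi_r(x)$ by
\begin{equation}\label{xi}
\xi_r=x-\int_r^tz(\xi_\sigma,\sigma)\,d\sigma+\sqrt2\,B_{t-r},\qquad0\le r\le t .
\end{equation}
For each Brownian path, this amounts to an ordinary differential equation. The map $x\mapsto\xi_r(x)$ is smooth and increasing, and $\xi_r(x+P)=\xi_r(x)+P$.

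For a smooth periodic function $f$, we write $f[r]=f(\xi_r,r)$. It\^o's formula gives
\begin{equation}\label{ito}
f[r]=f(x,t)-\int_r^t(\LL f)[\sigma]\,d\sigma+Z^f_r,
\end{equation}
where $s\mapsto Z^f_{t-s}$ is a continuous martingale starting from zero. Thus $f[r]-Z_r^f$ is $C^1$ in $r$, with derivative $(\LL f)[r]$. By Doob's inequality,
\begin{equation}\label{doob}
\PP\Big(\sup_r|Z_r^f|>\eta\Big)\le\frac{2t\|f_x\|_\infty^2}{\eta^2}\qquad\forall\eta>0.
\end{equation}
If $\LL f=0$ between the times $r$ and $t$, then $\E f[r]=f(x,t)$. In particular, $u[t-s]$ is a martingale with values in $(0,1)$. The maximal inequality then shows that $u^*:=\sup_ru[r]$ satisfies
\begin{equation}\label{ustar}
\E u^*\le\eta+u(x,t)/\eta\qquad\forall\eta>0.
\end{equation}

\section{The velocity near an extreme value}\label{S3}

The aim of this section is the following estimate. It says that $V$ is small on average along the characteristics ending at a point where $u$ is small.

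\begin{propo}\label{Pspeed}
For every $\delta\in(0,1)$ there is $C(\delta)$ such that
\[
\E V[r]\le3\delta+C(\delta)\,u(x,t)\qquad\text{for }x\in\R,\quad1\le r\le t-1 .
\]
\end{propo}

It rests on two results, one for each compression regime.

\begin{propo}\label{Pmod}
For $\delta\in(0,1)$ and $\Lambda\ge1$, there is $\eps=\eps(\delta,\Lambda)>0$ with the following property. If $t\ge1$, $u(x_0,t)\le\eps$ and $g(x_0,t)\ge-\Lambda$, then $V(x_0,t)\le\delta$.
\end{propo}

\begin{propo}\label{Pstrong}
For $\delta\in(0,1)$, there are $\Lambda\ge1$ and $C_1>0$, depending only on $\delta$, with the following property. Let $\varphi$ be a smooth periodic solution of $\LL\varphi=0$ for $t\ge t_0$, with $0\le\varphi\le1$. Assume that $\varphi(\cdot,t_0)$ vanishes outside
\[
S=\{x:\ g(x,t_0)\le-\Lambda,\ V(x,t_0)\ge\delta\}.
\]
Then $\varphi\le\delta+C_1u$ for $t\ge t_0+1$.
\end{propo}

\begin{proof}[Proof of Proposition~\ref{Pspeed}]
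Take $\Lambda$ and $C_1$ from Proposition~\ref{Pstrong}, and then $\eps=\eps(\delta,\Lambda+1)$ from Proposition~\ref{Pmod}. Choose $\varphi$ as in Proposition~\ref{Pstrong}, with $t_0=r$ and with $\varphi(\cdot,r)=1$ on the set where $g\le-\Lambda-1$ and $V\ge2\delta$.

At time $r$, every point where $V>2\delta$ and $u\le\eps$ belongs to this set, by Proposition~\ref{Pmod}. Since $V\le1$, it follows that
\[
V(\cdot,r)\le2\delta+u(\cdot,r)/\eps+\varphi(\cdot,r).
\]
Evaluating at $\xi_r$ and taking expectations, we obtain
\[
\E V[r]\le2\delta+u(x,t)/\eps+\varphi(x,t)\le3\delta+(C_1+1/\eps)\,u(x,t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pmod}]
We work at the fixed time $t$ and apply Lemma~\ref{Lgrad} to $u$, with $t_0=t-1$. Let $\alpha_1=3\Lambda/\delta$.

\textsc{a) The case $\alpha\le\alpha_1$.} Here $|g|\le\alpha_1$. By \eqref{grad2} with $\lambda=\alpha_1+1$, the function $\log\log(e/u)$ is Lipschitz on $\R$ with constant $C(\delta,\Lambda)$. Choose $R$ with $e^{-R/\alpha_1}\le\delta/2$. If $\eps$ is small enough, then $u\le\delta/2$ on $[x_0-R,x_0+R]$. Hence $V(x_0)\le\delta/2+e^{-R/\alpha}\le\delta$.

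\textsc{b) The case $\alpha>\alpha_1$.} Let $\eps\le\delta/8$ and suppose that $V(x_0)>\delta$. The function $V-u=g_x$ has zero mean, so there is a first point $x_1>x_0$ where it equals $\delta/4$. On $[x_0,x_1]$ we have
\begin{equation}\label{glow}
g(x)\ge-\Lambda+\tfrac\delta4(x-x_0).
\end{equation}
Since $V_x=g/\alpha^2$, this implies
\[
V(x_1)\ge\delta-\frac{2\Lambda^2}{\delta\alpha^2}\ge\frac{3\delta}4 .
\]

On the other hand, \eqref{glow} and \eqref{grad1} with $\lambda=\Lambda+1$ give
\[
|u_x(x)|\le C(\Lambda)\big(1+\tfrac\delta4(x-x_0)\big)^{-3/2}\quad\text{on }[x_0,x_1].
\]
Choose $R=R(\delta,\Lambda)$ so that the integral of the right-hand side over $(x_0+R,\infty)$ is at most $\delta/8$. By \eqref{grad2}, if $\eps$ is small enough, then $u\le\delta/8$ on $[x_0,\min(x_1,x_0+R)]$. Therefore $u(x_1)\le\delta/4$. We conclude that $(V-u)(x_1)\ge\delta/2$, a contradiction.
\end{proof}

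\begin{proof}[Proof of Proposition~\ref{Pstrong}]
We take $t_0=0$ and set
\[
\tau=\frac\delta{11},\qquad\kappa=\frac{\delta^3}{400},\qquad C_1=\frac1{\kappa^2\tau},\qquad w_0=\frac8{\Lambda\tau^2},\qquad\beta=\frac{w_0}\kappa .
\]
The number $\Lambda\ge8/\delta$ will be taken large, so that $\beta$ is small in terms of $\delta$. We may assume that $S\ne\emptyset$. Then $\alpha\ge\Lambda\ge8/\delta$, by \eqref{basic}. Let
\[
\theta=\varphi-C_1u-10\tau,\qquad\text{so that }\LL\theta=0 .
\]
By the maximum principle, it suffices to prove that $\theta(\cdot,2\tau)\le\tau$. In Steps 1--3 we establish the integral estimate
\begin{equation}\label{excess}
\int_{x'}^x\big(\theta(s,t)+\tau\big)\,ds\le\beta\qquad\text{for all }x'\le x,\quad\tau\le t\le2\tau .
\end{equation}
In Step 4 we turn it into a pointwise one.

\medskip
\textsc{Step 1: A pathwise identity.} Fix $t\in[\tau,2\tau]$ and consider \eqref{xi}. Put
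\[
J_r=\partial_x\xi_r=\exp\Big(-\int_r^tg[\sigma]\,d\sigma\Big),\qquad I_r=\int_0^rJ_\sigma\,d\sigma,\qquad W=\frac2{I_t}>0 .
\]
We have $\partial_xJ_r=-J_r\int_r^tg_x[\sigma]J_\sigma\,d\sigma$. By Fubini's theorem, $\partial_xI_t=-\int_0^tg_x[\sigma]J_\sigma I_\sigma\,d\sigma$. Since $g_x=V-u$, we get
\begin{equation}\label{Wx}
W_x=\int_0^t(V-u)[r]\,d\mu(r)\ge\int_0^tV[r]\,d\mu(r)-u^*,
\end{equation}
where $\mu$ is the probability measure on $[0,t]$ defined by $\mu([0,r])=(I_r/I_t)^2$.

\medskip
\textsc{Step 2: Paths issued from $S$.} Let $\mathcal E=\mathcal E(x)$ be the event
\[
\xi_0\in S,\qquad\sup_r|Z^g_r|\le1,\qquad\sup_r|Z_r^N|\le\delta/8 .
\]
We claim that
\begin{equation}\label{claim}
W<w_0\quad\text{and}\quad\int_0^tV[r]\,d\mu(r)\ge\kappa\qquad\text{on }\mathcal E .
\end{equation}

On $\mathcal E$, consider the $C^1$ function $\gamma(r)=1+Z_r^g-g[r]$. It satisfies
\[
\gamma(0)\ge\Lambda,\qquad-\gamma\le g[r]\le2-\gamma,\qquad\gamma'\ge-\tfrac12g[r]^2,
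\]
the last inequality coming from Lemma~\ref{Lric}. As long as $\gamma\ge1$, we have $|g[r]|\le\gamma$, and therefore
\begin{equation}\label{gam}
\Big(\frac1\gamma\Big)'\le\frac12,\qquad\frac1{\gamma(r)}\le\frac1\Lambda+\frac r2<1 .
\end{equation}
By continuity, these inequalities hold on the whole of $[0,t]$.

Let $j(r)=\exp\int_r^t\gamma$. As $e^{-2t}\ge1/2$, we have $j/2\le J\le j$. By \eqref{gam},
\[
I_t\ge\frac12\int_0^t\Big(\frac{t+2/\Lambda}{r+2/\Lambda}\Big)^2dr>\frac{\Lambda t^2}4 .
\]
This proves that $W<w_0$.

Next, let $r_1$ be the largest $r\in[0,t]$ such that $\int_0^r\gamma\le\delta/2$. Since $g[0]<0$, we have $N[0]\ge V[0]\ge\delta$. For $r\le r_1$, Lemma~\ref{Lric}, \eqref{basicN} and \eqref{ito} give
\begin{equation}\label{Vlow}
2V[r]\ge N[r]\ge\delta-\frac12\int_0^r\gamma-2\sup|Z^N|\ge\frac\delta2 .
\end{equation}
It remains to bound $\mu([0,r_1])$ from below. If $r_1=t$, it equals $1$. Otherwise, we use that $(j/\gamma)'\le-j/2$, by \eqref{gam}. In particular $j/\gamma$ decreases, and
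\[
\int_0^{r_1}j\ge\frac{j(r_1)}{\gamma(r_1)}\int_0^{r_1}\gamma=\frac\delta2\,\frac{j(r_1)}{\gamma(r_1)}\ge\frac\delta4\int_{r_1}^tj .
\]
Hence $\int_0^{r_1}j\ge\frac\delta5\int_0^tj$ and $I_{r_1}\ge\frac\delta{10}I_t$. In both cases $\mu([0,r_1])\ge\delta^2/100$. Together with \eqref{Vlow}, this proves \eqref{claim}.

\medskip
\textsc{Step 3: Proof of \eqref{excess}.} From \eqref{Wx}, \eqref{claim} and $V\ge0$, we see that
\[
1_{\{W<w_0\}}W_x\ge\kappa1_{\mathcal E}-u^*
\]
for every path. The left-hand side is, almost everywhere, the derivative of $\min(W,w_0)$. Its integral over any interval is thus at most $w_0$. Taking expectations, we find
\[
\int_{x'}^x\big(\PP(\mathcal E)-\kappa^{-1}\E u^*\big)\le\beta .
\]
Now $\varphi(\cdot,t)=\E\varphi[0]\le\PP(\xi_0\in S)$. We apply \eqref{doob} with $|g_x|\le1$ and $|N_x|\le\delta/8$, and \eqref{ustar} with $\eta=\kappa\tau$. This gives
\[
\PP(\mathcal E)\ge\varphi(\cdot,t)-4t\ge\varphi(\cdot,t)-8\tau,\qquad\kappa^{-1}\E u^*\le\tau+C_1u(\cdot,t),
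\]
and \eqref{excess} follows.

\medskip
\textsc{Step 4: The pointwise bound.} We first show that, for $\beta$ small and $\tau\le t\le2\tau$,
\begin{equation}\label{sign}
\theta(x,t)\ge0\quad\Longrightarrow\quad g(x,t)<0 .
\end{equation}
Suppose that $g(x,t)\ge0$. Then $g\ge-1$ on $[x,x+1]$. Applying \eqref{grad1} with $\lambda=2$ to $\varphi$ and $u$, we get $|\theta_x|\le C_2$ on this interval, where $C_2\ge1$ depends on $\delta$ but not on $\Lambda$. If also $\theta(x,t)\ge0$, the integral of $\theta+\tau$ over $[x,x+\tau/C_2]$ is at least $\tau^2/(2C_2)$. We fix $\Lambda$ so large that
\[
\beta<\tau^2/(2C_2).
\]
Then \eqref{excess} excludes this situation, and \eqref{sign} holds.

For $x'\le x$ and $\tau\le t\le2\tau$, set
\[
A(x',x,t)=\int_{x'}^x\theta(s,t)\,ds,\qquad\Psi=(t-\tau)\,\theta_+(x,t)^2+A_+(x',x,t)^2 .
\]
By \eqref{excess}, $A\le\beta-\tau(x-x')$. In view of periodicity, $\Psi$ attains its maximum at some point $(x',x,t)$. If $t=\tau$ or $\theta(x,t)\le0$, this maximum is at most $\beta^2$.

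In the remaining case, $x'$ maximizes $A(\cdot,x,t)$, and this maximum is positive. Hence
\[
0<x-x'\le\beta/\tau,\qquad\theta(x',t)=0,\qquad\theta_x(x',t)\ge0,
\]
and $0\le A(x',s,t)\le\beta$ for $s\in[x',x]$. We freeze $x'$ and let $\LL$ act on the variables $(x,t)$. Using $\LL\theta=0$, integration by parts and \eqref{sign}, we get
\[
\LL A=-\theta_x(x',t)+\int_{x'}^xg\theta\,ds\le g(x,t)A-\int_{x'}^xg_x(s,t)A(x',s,t)\,ds\le\frac{\beta^2}\tau .
\]
Since $A_x=\theta$, at the maximum point we have
\[
0\le\LL\Psi\le\theta^2+2A\,\LL A-2\theta^2\le\frac{2\beta^3}\tau-\theta^2 .
\]
So $\Psi\le2\beta^3+\beta^2$ there.

In all cases $\max\Psi\le3\beta^2$. Therefore $\theta(\cdot,2\tau)\le\beta\sqrt{3/\tau}\le\tau$, as required.
\end{proof}

\section{The universal bound and its optimality}\label{S4}

\begin{proof}[Proof of Theorem~\ref{T3}]
After a translation in time, we may assume that $y$ is smooth up to $t=0$.

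Suppose first that $y$ is normalized, and take $t=9+2P/\alpha^2$. Let $D(x)=\int_0^t\E V[r]\,dr$. By \eqref{xi},
\[
x-\E\xi_0(x)=mt+\alpha^2D(x).
\]
The function $\E\xi_0$ is increasing and $\E\xi_0(x+P)=\E\xi_0(x)+P$. Hence
\begin{equation}\label{oscD}
\osc D\le P/\alpha^2 .
\end{equation}

We apply Proposition~\ref{Pspeed} with $\delta=1/24$, and we bound $V$ by $1$ for $r\notin[1,t-1]$. This yields an absolute constant $\eps_0\in(0,1/2)$ such that
\[
u(x,t)\le\eps_0\quad\Longrightarrow\quad D(x)\le2+t/4 .
\]
The symmetry $y(x,t)\mapsto-y(-x,t)$ replaces $u$ and $V$ by the reflections of $1-u$ and $1-V$. So we also have
\[
u(x,t)\ge1-\eps_0\quad\Longrightarrow\quad D(x)\ge3t/4-2 .
\]
If both situations occurred, then $\osc D\ge t/2-4>P/\alpha^2$, contradicting \eqref{oscD}. Thus $\osc u(\cdot,t)<1-\eps_0$.

Now let $y$ be arbitrary, with $\osc y(\cdot,t_0)<M$. The scaling \eqref{scal} with $\ell=(\alpha^2/M)^{1/3}$ turns $y(\cdot,t_0+\cdot)$ into a normalized solution. In the original variables, we obtain
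\[
\osc y\big(\cdot,t_0+T(M)\big)<(1-\eps_0)M,\qquad T(M)=\frac{2P}M+9\Big(\frac{\alpha^2}M\Big)^{2/3}.
\]
Given $M_0>0$, put $M_k=(1-\eps_0)^{-k}M_0$ and choose $n$ with $\osc y(\cdot,0)<M_n$. We apply the last estimate successively with $M=M_n,\dots,M_1$. The total time needed is at most
\[
\sum_{k\ge1}T(M_k)\le C\Big(\frac P{M_0}+\Big(\frac{\alpha^2}{M_0}\Big)^{2/3}\Big),
\]
whatever the value of $n$. For any $t>0$, this is at most $t$ if $M_0=C'(P/t+\alpha^2/t^{3/2})$ with $C'$ large enough. As the oscillation is nonincreasing, $\osc y(\cdot,t)\le M_0$.
\end{proof}

We return to \eqref{CP}. By scaling, \emph{we assume that $L=1$ in the rest of this section and in Section~\ref{S5}}. Comparing $z$ with $\|y\|_\infty$ and with $\|y\|_\infty\,x(1-x)/(2\alpha^2)$, we find at each time
\begin{equation}\label{zy}
\|z\|_\infty\le\frac2{1+\alpha^2}\|y\|_\infty .
\end{equation}
Multiplying the equation by $-y_{xx}$ and using $\pi\|y_x\|_2\le\|y_{xx}\|_2$, we also get
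\begin{equation}\label{energy}
\frac12\frac d{dt}\|y_x\|_2^2+\Big(1-\frac{\|z\|_\infty}\pi\Big)\|y_{xx}\|_2^2\le\|v\|_\infty\|y_{xx}\|_2 .
\end{equation}
The next lemma will be used for the lower bounds in both Theorem~\ref{T1} and Theorem~\ref{T2}.

\begin{lemma}\label{Llow}
There is an absolute constant $c_0>0$ such that the following holds for all $\alpha,T>0$. If $M=c_0(1+\alpha^2)$, $y_0=M\sin\pi x$ and $\|v\|_\infty\le Me^{-\pi^2T}$, then
\[
\|y(\cdot,T)\|_\infty\ge\tfrac14Me^{-\pi^2T}.
\]
\end{lemma}

\begin{proof}
By \eqref{maxp}, $\|y\|_\infty\le2M$. Hence $\|z\|_\infty\le1$ if $c_0\le1/4$. Since $1-1/\pi>3/5$, estimate \eqref{energy} and Young's inequality give, for $t\le T$,
\[
\frac d{dt}\|y_x\|_2^2+\frac{6\pi^2}5\|y_x\|_2^2\le CM^2e^{-2\pi^2t}.
\]
So $\|y_x\|_2^2\le CM^2e^{-6\pi^2t/5}$. From \eqref{zy} and $\|y\|_\infty\le\|y_x\|_2$, we deduce that $\|zy_x\|_1\le Cc_0Me^{-6\pi^2t/5}$.

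The function $\rho(t)=\int_0^1y\sin\pi x\,dx$ satisfies $\rho'+\pi^2\rho\ge-\|v\|_\infty-\|zy_x\|_1$. Therefore
\[
e^{\pi^2T}\rho(T)\ge\frac M2-\frac M{\pi^2}-Cc_0M\ge\frac M4
\]
when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
\textsc{a) Upper bound.} Theorem~\ref{T3}, applied to the odd extension of $y$, gives the result for $t\le1$. For $t\ge1$ it gives $\|y\|_\infty\le C(1+\alpha^2)$, and thus $\|z\|_\infty\le C$ by \eqref{zy}.

Whenever $|z|\le k-1$ for $t\ge t_0$, the function $e^{-\omega t}(e^{2k}-e^{kx})$, with $\omega=e^{-2k}$, is a positive supersolution of $\partial_t-\partial_x^2+z\partial_x$ on $[0,1]$. Consequently,
\begin{equation}\label{barrier}
\|y(\cdot,t)\|_\infty\le2e^{-\omega(t-t_0)}\|y(\cdot,t_0)\|_\infty .
\end{equation}
With $t_0=1$, the constants $k$ and $\omega$ are absolute. Hence $\|z(\cdot,t)\|_\infty\le Ce^{-\omega t}$ for $t\ge1$.

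Choose an absolute time $t_1\ge2$ after which $\|z\|_\infty\le\pi$. The usual smoothing estimate for a linear equation with bounded drift gives $\|y_x(\cdot,t_1)\|_2\le C(1+\alpha^2)$. For $t\ge t_1$, \eqref{energy} implies
\[
\frac d{dt}\|y_x\|_2^2\le-2\big(\pi^2-\pi\|z\|_\infty\big)\|y_x\|_2^2 .
\]
Since $\int_1^\infty\|z\|_\infty\,dt\le C$, we conclude that $\|y(\cdot,t)\|_\infty\le C(1+\alpha^2)e^{-\pi^2t}$ for $t\ge t_1$. After increasing $C$, this also holds for $1\le t\le t_1$.

\textsc{b) Lower bound.} Let $n\ge1$ be an integer. We apply Lemma~\ref{Llow} with $v=0$ and with $n\alpha$ in place of $\alpha$. We then extend the solution oddly and periodically, and rescale it by \eqref{scal} with $\ell=n$. This produces a solution of \eqref{CP} with datum $c_0(n+\alpha^2n^3)\sin n\pi x$, and shows that
\[
\mathcal M_\alpha(t)\ge\frac{c_0}4(n+\alpha^2n^3)e^{-\pi^2n^2t}.
\]
For $t\ge1$, we take $n=1$. For $t\le1$, we take $n=\lfloor t^{-1/2}\rfloor$ and obtain
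\[
\mathcal M_\alpha(t)\ge c\,\big(t^{-1/2}+\alpha^2t^{-3/2}\big).
\]

It only remains to check that $\mathcal M_\alpha(t)\ge c/t$ when $\sqrt{2t}\le1/(4\pi)$. Take $y_0=M\sin\pi x$ with $M=1/(4\pi t)$. Formulas \eqref{xi} and \eqref{ito} do not require the normalization, and $|z|\le M$. Thus
\[
y(\tfrac12,t)=\E\,y_0\big(\xi_0(\tfrac12)\big)\ge M\big(1-\pi(Mt+\sqrt{2t})\big)\ge\frac M2 .\qedhere
\]
\end{proof}

\section{Null controllability in uniform time}\label{S5}

We now prove Theorem~\ref{T2}. The lower bound is given by Lemma~\ref{Llow}, and it holds for every $T>0$.

For the upper bound, we use the following linear construction on a time interval of length one, taken from \cite[Section~3 and proof of Theorem~5]{AFS}. Let $y_1\in H^1_0(0,1)$ and $Q=(0,1)\times(0,1)$. For $\bar y\in L^\infty(Q)$, let $z$ solve $z-\alpha^2z_{xx}=\bar y$ with homogeneous Dirichlet conditions. Then one can select a control $v$ such that the solution $\mathcal F(\bar y):=y$ of
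\[
y_t-y_{xx}+zy_x=v1_{(a,b)},\qquad y(0,\cdot)=y(1,\cdot)=0,\qquad y(\cdot,0)=y_1
\]
vanishes at time $1$, and
\[
\|v\|_\infty\le e^{C(a,b)(1+\|z\|_\infty^2)}\|y_1\|_\infty .
\]
Moreover, $\mathcal F:L^\infty(Q)\to L^\infty(Q)$ is continuous and compact.

Put $R=(1+\alpha^2)/2$ and $\hat C=e^{2C(a,b)}$. If $\|\bar y\|_\infty\le R$, then $\|z\|_\infty\le1$ by \eqref{zy}. Hence $\|v\|_\infty\le\hat C\|y_1\|_\infty$ and, by the maximum principle, $\|\mathcal F(\bar y)\|_\infty\le(1+\hat C)\|y_1\|_\infty$. Suppose that
\begin{equation}\label{small}
\|y_1\|_\infty\le\frac{1+\alpha^2}{2(1+\hat C)} .
\end{equation}
Then $\mathcal F$ maps the closed ball of radius $R$ into itself, and Schauder's theorem gives a fixed point. Thus the nonlinear system can be driven from $y_1$ to zero in time $1$, with $\|v\|_\infty\le\hat C\|y_1\|_\infty$.

Now let $y_0\in H_0^1(0,1)$ be arbitrary and let $T\ge2$. We take $v=0$ on $(0,T-1)$. By Theorem~\ref{T1}, the state $y_1=y(\cdot,T-1)$ satisfies
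\[
\|y_1\|_\infty\le C(1+\alpha^2)e^{-\pi^2T}.
\]
The factor $1+\alpha^2$ is the same as in \eqref{small}. Therefore \eqref{small} holds for all $T\ge T_*$, with $T_*$ depending only on $a$ and $b$. Using the above control on $(T-1,T)$, we reach zero with
\[
\|v\|_\infty\le C\hat C(1+\alpha^2)e^{-\pi^2T}.
\]
Scaling back to a general length $L$ completes the proof. \qed

\section{Additional comments and questions}\label{S6}

\subsection{The limit $\alpha\to0^+$ for large data}

Let $T\ge T_*$ and let $y_0\in H^1_0(0,L)$ be of any size. The controls of Theorem~\ref{T2} are bounded for $\alpha\le1$, and this is all that the compactness argument of \cite[Section~5]{AFS} requires. So a subsequence converges weakly-$*$ to a null control for the Burgers equation.

The same argument shows that $\sup_{\alpha\le1}\mathcal K_\alpha(T)=+\infty$ for small $T$, because the Burgers equation is then not globally null-controllable \cite{FG}. Hence the uniform upper bound of Theorem~\ref{T2} cannot hold for all $T>0$. We do not know whether the infimum of the times for which this supremum is finite equals the minimal global null control time of the Burgers equation.

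\subsection{Small viscosity}

If $y_{xx}$ is replaced by $\nu y_{xx}$, then $\nu^{-1}y(x,t/\nu)$ solves the system with unit viscosity. By Theorem~\ref{T1}, for $\nu t\le L^2$ the supremum of $\|y(\cdot,t)\|_\infty$ over all uncontrolled solutions is comparable to
\[
\frac Lt+\frac{\alpha^2}{\nu^{1/2}\,t^{3/2}} .
\]
For fixed $t$ and $L$, it remains bounded as $\nu\to0^+$ if and only if $\alpha=O(\nu^{1/4})$.

\subsection{Other filters and the filtered velocity}

The Helmholtz kernel is used in an essential way in \eqref{basic} and Lemma~\ref{Lric}. It would be interesting to know which other filters admit a universal bound. Also, the oscillating data that produce the term $\alpha^2/t^{3/2}$ have a filtered velocity of size only $t^{-1/2}$. The sharp universal bound for $\|z(\cdot,t)\|_\infty$ is not determined here.

\end{document}
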